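# When Does a Lower Surrogate Loss Mean a Better Decision? The Sharp Calibration Threshold in Every Update Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpoints and candidate updates are often ranked by surrogate loss, although they are judged by decision risk. The local calibration gap of Shen (2026) measures how far the gradients of these objectives are from positive collinearity. We ask how small the normalized gap $\sigma$ must be throughout an update space before surrogate values can be trusted to rank checkpoints. We answer this for smooth Polyak–Łojasiewicz surrogates with a unique minimizer and condition number $K$, on update spaces of any dimension $d\ge2$. The threshold is
$$\sigma\asymp K^{-3/2+1/d},$$
with absolute constants. Below it, a relative surrogate advantage of order $\sigma K^{3/2-1/d}$ guarantees a decision that is at least as good, and this margin is optimal. Above it, no finite advantage suffices: an update can remove an arbitrarily large fraction of the surrogate excess risk and still harm decisions. For strongly convex surrogates the threshold is $2\sqrt K/(K+1)$ in every dimension, so the dependence on $d$ comes from nonconvexity. The guarantee combines a Sard-type estimate with an economical filling of a loop of gradient steps. The matching example is built around a corrugated, space-filling tube.

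## 1 Introduction

Choosing among training runs, checkpoints, or trajectory-induced updates means comparing parameter vectors that may be far apart. The usual criterion is surrogate loss. Yet models with the same loss can differ in downstream performance [11].

Shen [16] studies this mismatch through a calibration gap between the accessible surrogate and decision gradients. Positive collinearity is exactly what makes every surrogate-improving direction improve decisions to first order. For finite updates, the bounds in [16] add curvature terms that do not vanish with the gap. They therefore leave open whether good calibration *everywhere* makes the two objectives order distant checkpoints in nearly the same way.

We determine how much calibration this takes under the Polyak–Łojasiewicz (PŁ) condition, a standard model of a nonconvex loss that is easy to train. A positive gradient cosine already makes surrogate gradient flow decrease decision risk. Reliable ranking requires a cosine of $1-O(K^{-3+2/d})$, where $d$ is the number of trainable directions.

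**Contributions.**

- **Sharp threshold.** We locate the transition from bounded to unbounded rank reversals, up to absolute constants, simultaneously in $d$ and $K$.
- **Optimal selection margin.** Below the threshold, we find the order of the smallest surrogate advantage that certifies a ranking. It involves no step size, optimizer, or decision curvature.
- **A cost of larger update spaces.** The tolerable gap falls from $K^{-1}$ in the plane to $K^{-3/2}$ once $d\ge\log K$. Strongly convex surrogates show no such effect.

## 2 Related Work

**Gradient alignment.** The closest work is [16], from which we take update spaces, learnability, decision utility, and the calibration gap. Its selection certificates are local sufficient conditions. We assume calibration throughout the space and obtain a certificate with a matching converse. Gradient cosines have also been used to weight auxiliary losses [4].

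**Surrogate and proxy guarantees.** Classical calibration compares excess risks [1]. Bounja et al. [3] give exact guarantees for surrogate near-minimizers under strong convexity, assuming a comparison of function values. Skalse et al. [17] define reward hacking as a rank reversal, and Karwowski et al. [10] analyze Goodhart's law through the angle between rewards. Their objectives are linear in the occupancy measure. Our objectives are nonlinear, and only their gradient directions are compared.

**Geometry of PŁ functions.** The PŁ inequality yields linear convergence [9, 14] and path-length bounds [6]. Boumal, Criscitiello and Rebjock [2] show that a $C^\infty$ PŁ function with a unique minimizer is a squared norm after a diffeomorphism. Its level sets are then connected for $d\ge2$, which settles the zero-gap case for such functions. We know of no earlier quantitative ranking result for this class at positive gap.

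**Techniques.** Our covering estimate follows the idea of quantitative Sard theorems [18]. The filling adapts Federer–Fleming deformation [5] and Guth's bend-and-cancel idea of paying only once for a repeatedly used cell [7]. The use of corrugations to create length goes back to Nash [12]. We prove the versions we need.

## 3 Problem Setting

**Update space and surrogate.** Identify the accessible class $\theta_0+\mathcal U$ isometrically with $\mathbb R^d$, where $d=\dim\mathcal U\ge2$. Let $L$ and $D$ be the restrictions of the surrogate and decision risks. Their gradients are the accessible gradients of [16].

We normalize $\min L=0$ and assume that the minimizer is unique, placing it at the origin. Write $L\in\mathcal P(d,K)$ if, in addition, there is $\mu>0$ such that
$$\|\nabla L(\theta)\|^2\ge2\mu L(\theta),\qquad \|\nabla L(\theta)-\nabla L(\theta')\|\le K\mu\|\theta-\theta'\|$$
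for all $\theta,\theta'$. The decision risk is only assumed to be $C^1$.

**Calibration.** The gap of [16] is
$$\kappa(\theta)=\inf_{c\ge0}\|\nabla D(\theta)-c\nabla L(\theta)\|.$$
For $0\le\sigma<1$, call $(L,D)$ *$\sigma$-calibrated* if $\kappa\le\sigma\|\nabla D\|$ everywhere. This bounds the normalized gap reported in the experiments of [16]. Equivalently, wherever $\nabla D\ne0$, the gradient $\nabla L$ is nonzero and the two make an angle of at most $\arcsin\sigma$.

**Rank reversals.** Define the *reversal factor*
$$R(d,K,\sigma)=\sup\left\{\frac{L(x)}{L(y)}:\ L\in\mathcal P(d,K),\ (L,D)\text{ is }\sigma\text{-calibrated},\ D(x)<D(y)\right\}.$$
The gradient flow of $L$ converges to the origin without increasing $D$, so $y\neq0$ in this definition. The factor $R$ is the largest surrogate advantage that a worse checkpoint can have.

**Conventions.** The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. In particular, they do not depend on $d$. Derivatives are measured in operator norm.

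## 4 Main Results

### 4.1 The calibration threshold

**Theorem 1 (Sharp threshold).** *There are absolute constants $0<c<C$ with the following property. Let $d\ge2$, $K\ge1$ and $0\le\sigma<1$, and put $\delta=\sigma K^{3/2-1/d}$.*

*(i) If $\delta\le c$, then $1+c\delta\le R(d,K,\sigma)\le1+C\delta$.*

*(ii) If $\delta\ge C$, then $R(d,K,\sigma)=\infty$.*

*Proof.* See Appendices A.1 and A.3.

For the upper bound, a reversal produces a loop of gradient steps. On every surface spanning this loop, one level set of $D$ must meet a whole interval of levels of $L$. After normalization, calibration bounds the length of that interval by $O(\sigma K)$ times an area-like cost of the surface. We construct a surface whose relevant part costs $O(K^{1/2-1/d})$.

### 4.2 How do rankings fail?

A single surrogate accounts for the lower bounds in both regimes.

**Theorem 2 (A reversal witness).** *There is an absolute $K_0$ such that, for all $d\ge2$ and $K\ge K_0$, some $L\in\mathcal P(d,K)$ admits decision risks $D_\lambda$, $\lambda>0$, with Lipschitz gradients and the following properties.*

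*(i) The pair $(L,D_\lambda)$ is $\sigma$-calibrated with $\sigma=C\min\{1,\lambda\}K^{-3/2+1/d}$.*

*(ii) Every positive level set of $L$ contains a point where $D_\lambda=L$ and a point where $D_\lambda=(1+\lambda)L$.*

*Proof.* See Appendix A.2.

The two risks differ only inside a tube that winds toward the minimizer. At unit scale it has width $w$ and length $\ell=\sqrt K\,w$. The packing constraint $\ell w^{d-1}\approx1$ suggests $w\approx K^{-1/(2d)}$. Corrugating the wall brings its normal within angle $O(1/(K\ell w))$ of the surrogate gradient. Decision risk can then change by any factor across the wall.

The example can be given a bounded reward. Replacing $D_\lambda$ by $-1/(1+D_\lambda)$ preserves angles and rankings. The result is the risk of a two-action policy that succeeds with probability $1/(1+D_\lambda)$.

### 4.3 Margins for trajectory selection

Let trajectory $\tau$ move a checkpoint $\theta$ to $\theta_\tau^+$ by any update rule. Following [16], its learnability is $\Lambda_\tau=L(\theta)-L(\theta_\tau^+)$ and its decision utility is $U_\tau=D(\theta)-D(\theta_\tau^+)$.

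**Corollary 3 (Selection certificate and converse).** *Let $L\in\mathcal P(d,K)$, let $(L,D)$ be $\sigma$-calibrated, and suppose $\delta\le c$. Then any two candidates satisfy*
$$\Lambda_\tau-\Lambda_{\tau'}>C\delta\,L(\theta_\tau^+)\quad\Longrightarrow\quad U_\tau\ge U_{\tau'}.$$
*This margin is optimal up to an absolute factor. If instead $\delta\ge C$, then for every $\varepsilon>0$ there is an instance with these parameters in which one trajectory-gradient step has $\Lambda_\tau\ge(1-\varepsilon)L(\theta)$ and $U_\tau<0$.*

*Proof.* See Appendix A.3.

### 4.4 Why the update dimension matters

The following elementary benchmark rests on the classical Kantorovich angle.

**Proposition 4 (Strongly convex benchmark).** *Restrict the supremum defining $R$ to $\mu$-strongly convex surrogates with $K\mu$-Lipschitz gradient. For every $d\ge2$, it is finite if $\sigma<2\sqrt K/(K+1)$ and infinite if $\sigma>2\sqrt K/(K+1)$.*

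*Proof.* See Appendix A.4.

| Surrogate | Update dimension | Order of the tolerable gap |
|---|---|---|
| Strongly convex | any $d\ge2$ | $K^{-1/2}$ |
| PŁ | $d=2$ | $K^{-1}$ |
| PŁ | $d=3$ | $K^{-7/6}$ |
| PŁ | $d\ge\log K$ | $K^{-3/2}$ |

***Joint interpretation.*** Enlarging an update space has two separate costs. By [16], the unnormalized gap can only grow. By Theorem 1, the normalized gap that ranking can tolerate shrinks in the worst case, even if the condition number stays fixed.

## 5 Limitations

Calibration must hold on a region, so measurements at one checkpoint cannot verify our hypothesis. The proof of the upper bound uses it on the ball of radius $3\sqrt{2L(x)/\mu}$ around the minimizer. The witness is a worst-case construction that has a Lipschitz gradient and is $C^\infty$ away from the minimizer. We make no claim that trained networks resemble it, and we have not optimized constants. Finally, neither $d\ge2$ nor uniqueness of the minimizer can be dropped (Appendix A.4).

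## 6 Conclusion

For PŁ surrogates, the quantity $\sigma K^{3/2-1/d}$ determines whether local calibration controls global rankings. When it is small, it is the relative resolution at which surrogate loss ranks decisions. When it is large, no ratio of surrogate excess risks certifies a ranking, even though the objectives share a minimizer and their gradients may be nearly parallel everywhere.

## A Proofs

### A.1 Proof of the upper bound in Theorem 1

Take $c\le1/10$, so that $\sigma\le1/10$. Suppose that $D(x)<D(y)$ and $L(y)<L(x)$. Adding a small positive multiple of $L$ to $D$ preserves calibration and the strict inequality. We may therefore assume that $\nabla D\ne0$ away from the origin.

Rescale values and parameters so that $\mu=1$ and $L(x)=1/2$, and put $f=\sqrt{2L}$. Since $2L\le\|\nabla L\|^2\le2KL$, away from the origin we have
$$1\le\|\nabla f\|\le\sqrt K,\qquad \|\theta\|\le f(\theta)\le\sqrt K\|\theta\|.\tag{1}$$
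The bound $\|\theta\|\le f(\theta)$ holds because the gradient flow from $\theta$ to the origin has length at most $f(\theta)$.

Fix $b$ with $D(x)<b<D(y)$, and define the compact set
$$Z=\{\theta:\ D(\theta)=b,\ 1/4\le L(\theta)\le1/2\}.$$
Give each solid triangle $T$, possibly degenerate, the cost $\operatorname{cost}(T)=\max\{\operatorname{diam}(T)^2,1/K\}$.

**Lemma 5 (Sard-type estimate).** *The set $L(Z\cap T)\subset\mathbb R$ has Lebesgue measure $O(\sigma K\operatorname{cost}(T))$.*

*Proof.* For $z\in Z$, put $g=\nabla L(z)$, $e=g/\|g\|$ and $r(z)=\|g\|/(30K)$. Then $0<r(z)\le K^{-1/2}$. On the ball of radius $3r(z)$ about $z$ we have $\|\nabla L-g\|\le\|g\|/10$. Hence $\nabla D$ is within $30^\circ$ of $e$ on this ball.

Let $z'\in Z$ satisfy $0<r':=\|z'-z\|\le r(z)$. For $m\in[z,z']$, the vector $m\pm2r'e-z$ is within $30^\circ$ of $\pm e$. Therefore
$$D(m-2r'e)<b<D(m+2r'e).$$
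Since $D$ increases strictly along $e$, there is a unique $h(m)\in(-2r',2r')$ with $D(m+h(m)e)=b$. By the implicit function theorem, $h$ is $C^1$ with slope at most $2$. So a curve of length at most $3r'$ joins $z$ to $z'$ within the ball and within $\{D=b\}$.

The tangent of this curve is orthogonal to $\nabla D$. Along it, $L$ changes at rate at most $\sigma\|\nabla L\|\le1.1\sigma\|g\|$. Thus
$$|L(z')-L(z)|\le100\,\sigma K\,r(z)^2.\tag{2}$$

In a plane containing $T$, cover $Z\cap T$ by finitely many open discs with centers $z\in Z\cap T$ and radii $r(z)/3$. Vitali's lemma gives a disjoint subfamily, with centers $z_i$, whose triples still cover. These disjoint discs lie in a disc of radius $\operatorname{diam}(T)+K^{-1/2}$, so $\sum_i r(z_i)^2\lesssim\operatorname{cost}(T)$. Summing (2) proves the lemma. ∎

**A loop of gradient steps.** Consider a step $\theta\mapsto\theta\pm\nabla L(\theta)/(10K)$ from $\theta\neq 0$. Along its segment, the gradient changes by at most a tenth of its initial norm. Consequently:

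- both $L$ and $D$ increase along an ascent step and decrease along a descent step;
- $f$ changes at rate at least $1/2$ per unit length;
- $L$ changes by at least $L(\theta)/(6K)$ over the step.

If $L(y)<1/4$, replace $y$ by the point of its ascent polygon where $L=1/4$. We still have $D(y)>b$.

Descend from $x$ and from $y$ until $f\le1/(2\sqrt K)$, reaching $x^-$ and $y^-$. By (1), $L\le1/8$ on the segment $[y^-,x^-]$. Also ascend from $x$ and from $y$ until first meeting the unit sphere, at $x^+$ and $y^+$. By (1), this happens before $f$ exceeds $\sqrt K$.

Join $x^+$ to $y^+$ through the vertices $2x^+,2m,2y^+$, where $m$ is the midpoint of a shortest spherical arc between them. This connection stays in $\{1\le\|\theta\|\le2\}$, where $L\ge1/2$.

We obtain a closed polygon $\Gamma$ in the closed ball $B$ of radius $2$, with four consecutive parts:
$$\begin{array}{ll}
x^-\to x: & D<b,\\
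x\to x^+\to y^+: & L\ge1/2,\\
y^+\to y: & D>b,\\
y\to y^-\to x^-: & L\le L(y).
\end{array}\tag{3}$$
The step estimates show that $\Gamma$ has $O(K\log 2K)$ edges and that
$$\operatorname{length}(\Gamma\cap\{f\le H\})\lesssim H\qquad(H\ge1),\tag{4}$$
where length is counted along the parametrization.

**Lemma 6 (Filling).** *The loop $\Gamma$ is null-homotopic in a finite union of triangles, among which those meeting $Z$ have total cost $O(K^{1/2-1/d})$.*

*Proof.* For $d=2$, use one triangle of bounded diameter containing $B$. Suppose $d\ge3$, and set $w=2312\,K^{-1/(2d)}$. We contract $\Gamma$ across triangles in three stages.

*Stage 1: replace arcs by chords.* Cut $\Gamma$ into consecutive arcs of length $w$, the last possibly shorter. Bisect each arc repeatedly by arclength until the pieces have length at most $K^{-1/2}$.

A fan of triangles deforms each final piece to its chord. The fans use at most one triangle of cost $1/K$ per vertex of $\Gamma$, so together they cost $O(\log2K)$.

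Now undo the bisections, each time using the triangle formed by the two endpoints and the bisection point. For one original arc, these triangles cost at most $\sum_{i\ge0}2^i(2^{-i}w)^2=2w^2$.

*Stage 2: move to a net.* Let $\mathcal N_0$ be a maximal $w$-separated subset of $B$. Move each vertex of the chord polygon to a point of $\mathcal N_0$ within distance $w$. This uses two triangles of diameter at most $3w$ per chord.

Every triangle associated with an arc in these two stages lies within $3w$ of every point of that arc. If one of them meets $Z$, then (1) gives $f\le1+3\sqrt K w$ on the whole arc. By (4) and $\sqrt Kw\ge1$, only $O(\sqrt K)$ arcs have this property. The triangles meeting $Z$ so far therefore cost $O(\sqrt K w^2+\log2K)$.

*Stage 3: coarsen the net.* Put $r_j=2^jw$, and let $\mathcal N_{j+1}$ be a maximal $r_{j+1}$-separated subset of $\mathcal N_j$. Suppose the current polygon has vertices in $\mathcal N_j$ and edges of length at most $4r_j$, as it does for $j=0$. Move each vertex by at most $r_{j+1}$ into $\mathcal N_{j+1}$. The new edges have length at most $4r_{j+1}$. The move uses triangles with vertices in $\mathcal N_j$ and diameter at most $8r_j$. Once $r_j>4$, the net is a single point and the contraction is complete.

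For $r_j\le4$, volume comparison gives $|\mathcal N_j|\le(8/r_j)^d$. It also shows that each net point has at most $17^d$ net points within distance $8r_j$. The number of *distinct* triangles at level $j$ is thus at most
$$(8\cdot17^2/r_j)^d=\sqrt K\,2^{-jd}.$$
Since $d\ge3$, all levels together cost at most $64\sqrt K w^2\sum_{j\ge0}2^{-j(d-2)}\le128\sqrt K w^2$.

Finally, $\sqrt K w^2\asymp K^{1/2-1/d}$ and $\log2K\lesssim K^{1/6}\le K^{1/2-1/d}$. ∎

**Conclusion.** Lemma 6 gives a continuous map from a square into the union of the triangles, whose four sides trace the parts in (3). We use the Poincaré–Miranda theorem: two continuous functions on a square have a common zero if one has weakly opposite signs on the vertical sides and the other on the horizontal sides.

Apply it to $D-b$ and $L-t$, for any $t\in[L(y),1/2]$. It shows that some triangle contains a point of $Z$ at which $L=t$. Lemmas 5 and 6 now give
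$$1/2-L(y)\le C'\sigma K\cdot K^{1/2-1/d}=C'\delta.$$
Choose $c$ with $C'c<1/4$. Then $L(y)>1/4$, so $y$ was not replaced, and $L(x)/L(y)\le1+4C'\delta$. ∎

### A.2 Proof of Theorem 2

We first construct a long closed chain that visits no small ball too often.

**Lemma 7 (A space-filling chain).** *There are absolute constants $0<c_0\le1/10$ and $C_0$ such that, for all $n\ge1$ and $0<w\le c_0$, the unit ball of $\mathbb R^n$ contains a periodic sequence $(p_j)_{j\in\mathbb Z}$ with these properties:*

- *it has a period $M\ge(c_0/w)^n$;*
- *$\|p_{j+1}-p_j\|\le w$ for all $j$;*
- *each closed ball of radius $10w$ contains $p_j$ for at most $C_0$ indices per period.*

*Proof.* Let $k>400$ be a large absolute integer, and put $c_0=1/k$ and $r=kw/10$. A maximal $r$-separated subset of the ball of radius $1/2$ has at least $(2r)^{-n}\ge\max\{5,(c_0/w)^n\}$ points. Joining points at distance at most $2r$ gives a connected graph.

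The cube of a connected graph on at least three vertices is Hamiltonian [8, 15]. So the points have a cyclic order $(P_i)$ with $\|P_{i+1}-P_i\|\le6r$. For vectors $\xi_i$ in the unit ball, define arcs
$$\gamma_i(\alpha)=(1-\alpha)P_i+\alpha P_{i+1}+\alpha(1-\alpha)r\xi_i,\qquad 0\le\alpha\le1.$$
They lie in the unit ball and have speed at most $7r$. Sampling each at $\alpha=0,1/k,\dots,(k-1)/k$ gives the first two properties.

At most $31^n$ arcs start within $15r$ of any given point. For $n\le2$, this proves the third property.

For $n\ge3$, call a sample *central* if $1/30\le\alpha\le29/30$. We choose the $\xi_i$ in order, keeping the central samples of $\gamma_i$ more than $20w$ from all samples of earlier arcs. Only arcs starting within $15r$ of $P_i$ matter. Since $\alpha(1-\alpha)>1/32$ for central samples, each pair of samples excludes a ball of radius at most $6400/k$ for $\xi_i$. The excluded fraction of the unit ball is at most
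$$k^2(31\cdot6400/k)^n.$$
For large absolute $k$, this is less than $1$ for every $n\ge3$, so the choice is possible.

A ball of radius $10w$ now contains central samples from at most one arc. Every noncentral sample lies within $r/4$ of an endpoint of its arc. Since $r/2+20w<r$, all noncentral samples in the ball share that endpoint, so they come from at most two arcs. The ball therefore contains at most $3k$ samples. ∎

**Step 1: parameters and coordinates.** Let $N$ exceed a sufficiently large absolute constant, and put
$$w=c_0N^{-1/d},\qquad \ell=Nw,\qquad \omega=N\ell.$$
Then $10\le\ell\le N$ and $1/w\le N$. Lemma 7 with $n=d-1$ gives a chain with period $M\ge N^{1-1/d}\ge\ell$.

Fix a smooth step function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\vartheta'\le2$. For $Nt\in[j,j+1]$, set $p(t)=p_j+\vartheta(Nt-j)(p_{j+1}-p_j)$. This is a smooth curve with
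$$\|p\|\le1,\qquad\|p'\|\lesssim\ell,\qquad\|p''\|\lesssim N\ell.$$

Write $\theta=(\theta_1,\theta')$. On $\{\theta_1>0\}$, use the coordinates $s=\log\|\theta\|$ and $u=\theta'/\theta_1$. Where $\|u\|\le9$, this chart has first and second derivatives $O(e^{-s})$ and $O(e^{-2s})$, and its inverse has derivative $O(e^s)$. For the rest of this subsection, an unsubscripted $\nabla$ refers to $(s,u)$.

**Step 2: make room for the tube.** We introduce a coordinate $t$ that stays close to $s$ but varies slowly near the curve. Let $\psi_j(u)=1-\vartheta(\|u-p_j\|/w-9)$, and define
$$\phi(t,u)=t+\epsilon w\sum_{j\in\mathbb Z}\psi_j(u)\left[\tanh(Nt-j)-\tanh\frac{Nt-j}{\ell}\right].$$
The bracket has absolute value at most $2e^{-2|Nt-j|/\ell}$, and the series converges locally uniformly with all its derivatives. Lemma 7 and $M\ge\ell$ give
$$\sum_{j:\,\|u-p_j\|\le10w}e^{-2|Nt-j|/\ell}\lesssim1.\tag{5}$$

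Put $q=\partial_t\phi$. Then $q=1+\epsilon\ell P-\epsilon Q$, where
$$P=\sum_j\psi_j\operatorname{sech}^2(Nt-j),\qquad Q=\sum_j\psi_j\operatorname{sech}^2\frac{Nt-j}{\ell}.$$
By (5), $0\le P\le Q\lesssim1$. Fix an absolute $\epsilon\in(0,1)$ with $\epsilon Q\le1/2$. Then
$$\tfrac12+\epsilon\ell P\le q\lesssim\ell.\tag{6}$$
Using (5), the bounds $\|\nabla_u^k\psi_j\|\lesssim w^{-k}$ for $k\le2$, and $|(\operatorname{sech}^2)'|\le2\operatorname{sech}^2$, we obtain
$$|\phi-t|\lesssim1,\quad\|\nabla_u\phi\|\lesssim1,\quad\|\nabla_u^2\phi\|\lesssim1/w,\quad\|\nabla_uq\|\lesssim N,\quad|\partial_tq|\lesssim Nq.\tag{7}$$

Thus $s=\phi(t,u)$ defines a smooth function $t(s,u)$ with $e^t\asymp e^s$. Its gradient is $(1,-\nabla_u\phi)/q$. Differentiating the identity $s=\phi(t,u)$ twice gives
$$q\|\nabla^2t\|\lesssim Nq\|\nabla t\|^2+N\|\nabla t\|+1/w.$$
Since $q\lesssim Nw$, it follows that
$$\|\nabla t\|\lesssim1/q,\qquad\|\nabla^2t\|\lesssim N/q^2.\tag{8}$$

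Let $\chi(u)=1-\vartheta((\|u\|-2)/4)$, and put
$$v=u-\chi(u)p(t),\qquad\rho=\|v\|.$$
By (6) and (8), $\|\nabla v\|\lesssim\ell/q$ and $\|\nabla^2v\|\lesssim N\ell/q^2$. Using $\ell/w=N$, we get
$$\|\nabla\rho\|\lesssim\ell/q,\qquad\|\nabla^2\rho\|\lesssim N\ell/q^2\qquad\text{where }\rho\ge w.\tag{9}$$

Call $\{\rho\le8w\}$ the *tube*. On it, $\|u\|\le2$, so $v=u-p(t)$. Moreover $\psi_j(u)=1$ for $j=\lfloor Nt\rfloor$, so (6) gives
$$q\asymp\ell\quad\text{on the tube}.\tag{10}$$
With $z=\ell t$, the pair $(z,v)$ is a coordinate system on the tube. Its derivative with respect to $(s,u)$ is $O(1)$. The inverse map is $u=v+p(z/\ell)$, $s=\phi(z/\ell,u)$, and its derivative is also $O(1)$.

**Step 3: define the surrogate.** Define a profile $A(\rho)$ by passing successively through the five functions
$$2\ell,\qquad2\ell-\rho/w,\qquad20-\rho/w,\qquad9-\rho,\qquad1.$$
The four transitions take place on $[w,2w]$, $[2w,3w]$, $[7w,8w]$ and $[7,8]$. Each is a convex combination weighted by a rescaled copy of $\vartheta$.

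On each transition interval, the earlier function is at least the later one. Hence $A$ is smooth, nonincreasing and at least $1$, with
$$A\ge\ell\ \text{ on }[0,2w],\qquad A'\le-1\ \text{ on }[2w,7].$$
Let $\zeta(r)=\vartheta(r-3)-\vartheta(r-6)$, and set
$$a=A(\rho)+\tfrac18\zeta(\rho/w)\cos\omega t,\qquad f=e^ta,\qquad L=f^2/2.$$
For $\|u\|\ge8$ we have $t=s$ and $a=1$, so $f=\|\theta\|$. Extend $f$ by this formula to the rest of $\mathbb R^d$. Since $A$ is constant near $0$, the function $f$ is smooth and positive away from the origin.

**Step 4: smoothness.** Estimates (8)–(10) give the following bounds, up to absolute constants.

| Region | $a$ | $\lVert\nabla a\rVert$ | $\lVert\nabla^2a\rVert$ |
|---|---|---|---|
| $\rho\le3w$ | $\ell$ | $\ell/w$ | $\ell/w^2$ |
| $3w\le\rho\le8w$ | $1$ | $1/w+N$ | $1/w^2+N/w+N^2$ |
| $\rho\ge8w$ | $1$ | $\ell$ | $N\ell$ |

The middle row uses $\|\nabla(\omega t)\|\lesssim N$ and $\|\nabla^2(\omega t)\|\lesssim N/w$ on the tube. In every region,
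$$a\lesssim q\lesssim N,\qquad \|\nabla a\|\lesssim N,\qquad a\|\nabla^2a\|\lesssim N^2.$$
Together with (8), these imply
$$f+\|\nabla f\|\lesssim Ne^s,\qquad f\|\nabla^2f\|\lesssim N^2e^{2s}.$$
Returning to $\theta$, we find $L\lesssim N^2\|\theta\|^2$, $\|\nabla_\theta L\|\lesssim N^2\|\theta\|$ and $\|\nabla_\theta^2L\|\lesssim N^2$ away from the origin. So $L$ has an $O(N^2)$-Lipschitz gradient on $\mathbb R^d$.

**Step 5: the PŁ inequality.** We show that $\|\nabla f\|\gtrsim e^s$ by exhibiting a direction in each region.

- For $\rho\le2w$, vary $z$ at fixed $v$. The velocity in $(s,u)$ is $O(1)$, and $\partial_zf=f/\ell\ge e^t$.
- For $2w\le\rho\le7$, we have $\partial_\rho a\le-1$. Indeed, on the support of the corrugation $\partial_\rho a\le-3/(4w)$. Since $\|\nabla\chi\|\le1/2$, we can move $u$ at fixed $t$ with speed at most $2$ so that $\rho$ decreases at unit rate. By (7), the velocity in $(s,u)$ is $O(1)$, and $f$ increases at rate at least $e^t$.
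- For $\rho\ge7$, we have $\|u\|\ge6$, so $v=u$ and $t=s$. Here $\partial_sf=f\ge e^s$.

Thus $\|\nabla_\theta f\|\gtrsim1$, which is the PŁ inequality with an absolute constant. Hence $L\in\mathcal P(d,C_1N^2)$ for an absolute $C_1$. Take $N=\sqrt{K/C_1}$, which is large enough when $K\ge K_0$.

**Step 6: define the decision risks.** On the *wall* $\{4w\le\rho\le6w\}$ we have $a=20-\rho/w+\frac18\cos\omega t\in[13,17]$. On the wall, define
$$h=a\exp\left(\frac{\sin2\omega t}{2\omega}\right),\qquad E=\vartheta(h-14.5).$$
For large $N$, $|h-(20-\rho/w)|\le1/4$. So $E=1$ near $\rho=4w$ and $E=0$ near $\rho=6w$. Extend $E$ by $1$ on $\{\rho<4w\}$ and by $0$ elsewhere, and put
$$D_\lambda=(1+\lambda E)L.$$
The first two derivatives of $E$ in $(s,u)$ are bounded. As in Step 4, $D_\lambda$ therefore has a Lipschitz gradient, which vanishes at the origin.

The surrogate takes every positive value on the curve $\{\rho=0\}$, where $E=1$. It also does so on $\{\theta_1<0\}$, where $E=0$. This proves (ii).

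**Step 7: calibration.** Off the wall, $\nabla_\theta D_\lambda$ is a positive multiple of $\nabla_\theta L$. On the wall, use the Euclidean metric of the coordinates $(z,v)$, in which $d\rho$ and $dz$ are orthonormal. Direct differentiation gives
$$wa\,d\log f=-d\rho+X\,dz,\qquad wa\,d\log h=-d\rho+Y\,dz,$$
where
$$X=-\frac\ell8\sin\omega t+\frac aN,\qquad Y=-\frac\ell8\sin\omega t+\frac aN\cos2\omega t.$$
Also,
$$d\log D_\lambda=2\,d\log f+\frac{\lambda h\,\vartheta'(h-14.5)}{1+\lambda E}\,d\log h.$$
Hence $dD_\lambda$ is a positive multiple of $-d\rho+((1-\alpha)X+\alpha Y)\,dz$, for some $\alpha\in[0,1]$ with $\alpha\lesssim\lambda$.

We have $0\le X-Y\le34\sin^2(\omega t)/N$. For $N\ge17$, every $\xi\in[Y,X]$ satisfies $|\xi+\frac\ell8\sin\omega t|\le1$, and therefore $\ell^2\sin^2\omega t\le128(1+\xi^2)$. By the mean value theorem for $\arctan$, the angle between $dD_\lambda$ and $dL$ is at most
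$$\alpha\max_{\xi\in[Y,X]}\frac{X-Y}{1+\xi^2}\lesssim\frac{\min\{1,\lambda\}}{N\ell^2}.$$

The derivative of $\theta\mapsto(z,v)$ has condition number $O(1)$ on the tube. Returning to $\theta$ thus multiplies angles by at most an absolute factor. Finally,
$$N\ell^2=c_0^2N^{3-2/d}\asymp K^{3/2-1/d},$$
which proves (i). ∎

### A.3 Proof of the lower bounds in Theorem 1, and of Corollary 3

Suppose $K\ge K_0$. By Theorem 2(ii), for every $r<1+\lambda$ with $r>0$ there are points $x,y$ with
$$D_\lambda(x)=L(x)=r,\qquad L(y)=1,\qquad D_\lambda(y)=1+\lambda.$$
So $R\ge1+\lambda$ whenever $(L,D_\lambda)$ is $\sigma$-calibrated. Let $C_2$ be the constant in Theorem 2. If $\delta>0$, we may take $\lambda=\delta/C_2$. If $\delta\ge C_2$, we may take every $\lambda$.

Now suppose $K<K_0$ or $\sigma=0$. Take $L=\|\theta\|^2/2$ and $D=L+\sigma\theta_1^2/2$. This pair is $\sigma$-calibrated, and comparing two coordinate axes gives $R\ge1+\sigma\ge1+K_0^{-3/2}\delta$. Case (ii) does not arise here once $C\ge K_0^{3/2}$. This completes the proof of Theorem 1.

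The margin condition in Corollary 3 says that $L(\theta_{\tau'}^+)>(1+C\delta)L(\theta_\tau^+)$. Theorem 1(i) then rules out $D(\theta_{\tau'}^+)<D(\theta_\tau^+)$.

For the converse statements, any endpoint $y$ is one trajectory-gradient step of any size $\eta>0$ from a checkpoint $x$. To see this, put $g=(x-y)/\eta-\nabla L(x)$, and give equal probability to the three trajectory losses $L$ and $L\pm\langle g,\cdot\rangle$. Their mean is $L$, and the plus sign produces $y$. Adding the two losses $L\pm\langle\nabla L(x),\cdot\rangle$ preserves the mean and supplies a candidate that stays at $x$. Applying this to the reversals in Theorem 1 proves both the optimality of the margin and the last claim. ∎

### A.4 Proof of Proposition 4, and necessity of the assumptions

Put $\sigma_K=2\sqrt K/(K+1)$ and $\beta=K\mu$. For a $\mu$-strongly convex function with $\beta$-Lipschitz gradient and minimizer $0$, [13, Theorem 2.1.12] gives
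$$\langle\nabla L(\theta),\theta\rangle\ge\frac{\mu\beta\|\theta\|^2+\|\nabla L(\theta)\|^2}{\mu+\beta}\ge\sigma_K\|\theta\|\,\|\nabla L(\theta)\|.$$

Suppose $\sigma<\sigma_K$. Then a nonzero $\nabla D(\theta)$ is within angle $\alpha=\arcsin\sigma+\arccos\sigma_K<\pi/2$ of $\theta$. If $\|x\|\ge e^{\pi\tan\alpha}\|y\|>0$, a planar logarithmic spiral joins $x$ to $y$ with velocity within angle $\pi/2-\alpha$ of $-\theta$. Hence $D(y)\le D(x)$. Since $L(x)/L(y)\le K\|x\|^2/\|y\|^2$, the reversal factor is at most $Ke^{2\pi\tan\alpha}$.

Suppose $\sigma>\sigma_K$. Take $L=(\theta_1^2+K\|\theta'\|^2)/2$, and let $h=\|\theta'\|/\theta_1$ on $\{\theta_1>0\}$. On the cone $h=K^{-1/2}$, the gradients of $L$ and $h$ are positive multiples of $(1,\sqrt K\nu)$ and $(-1,\sqrt K\nu)$, where $\nu=\theta'/\|\theta'\|$. Their angle is $\arcsin\sigma_K$.

Let $E$ be a smooth nondecreasing function of $h$ that rises from $0$ to $1$ sufficiently near this cone, extended by $1$ to $\{\theta_1\le0\}$. Then $D=(1+\lambda E)L$ is $\sigma$-calibrated for every $\lambda>0$, because its gradient is a nonnegative combination of $\nabla L$ and $\nabla h$ where $E$ varies. Its reversal factor is at least $1+\lambda$. ∎

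Uniqueness of the minimizer is necessary. For $L=\|\theta'\|^2/2$, which is PŁ with $K=1$, the angle between $\nabla L$ and $\nabla h$ is $\arctan h$. Placing the step of $E$ at small positive $h$ gives unbounded reversals for every $\sigma>0$.

The assumption $d\ge2$ is also necessary. For $d=1$, the pair $L=\theta^2/2$ and $D=(1+\lambda\mathbf 1_{\theta>0})L$ has zero gap and reversal factor $1+\lambda$.
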